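# Hypothesis testing of chiral and periodic quantum dynamics: optimal error and a hierarchy of query rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a subgroup of unitaries is tested against Haar-random dynamics, the optimal type-II error is given by a quantum max-relative entropy, and one round of parallel queries attains it. We show that beyond subgroups the first statement can stay true while the second fails for any prescribed number of rounds. Our null hypothesis is a random $d$-dimensional unitary with $U^r=I$ and $r\ge2$ eigenspaces of equal dimension. The case $r=2$ is equivalent to chiral symmetry. With $rk$ forward queries and type-I error $\epsilon$, the optimal type-II error is exactly $(1-\epsilon)\binom{k+d^2/r-1}{k}^{-1}$, even if indefinite causal order is allowed, and $r$ rounds attain it. In particular, $r$ sequential queries give error $r/d^2$. With $r-1$ rounds, bringing the sum of the two errors down to $2/3$ takes at least $\sqrt d/(36r)$ queries. For chiral symmetry in dimension $d\ge4$, the number of parallel queries needed lies between $d/3$ and $d/2$, while two sequential queries suffice.

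**Introduction.—** Symmetry constrains how a quantum system evolves, and checking such a constraint can be much cheaper than reconstructing the evolution [1]. The cost of a test depends on the number of queries to the evolution and on the number of rounds in which they must be made.

Chen, Zhu, He, Liu and Wang [2] formulated this task as a hypothesis test between a symmetric ensemble and the Haar measure. They bounded the type-II error from below by a max-relative entropy. For real and diagonal qubit unitaries, they matched the bound with parallel protocols using up to six and five queries, respectively. They also suggested that group symmetry explains why more general causal structures did not help. Hayashi, Chen, Zhu and Wang [3] then proved that parallel protocols attain the bound for every closed subgroup, and Cao *et al.* [4] studied the resources that optimal probes need.

Some basic symmetries, however, relate $U$ to $U^\dagger$ and do not define subgroups. One is dynamical time reversal, for which Liu *et al.* [5] showed that a constant number of parallel queries with entangled probes gives constant error. Another is chiral symmetry [6]. These works leave open the optimal error for such symmetries, and whether one round is always enough.

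In this paper, we study chiral symmetry as the first member of the family of periodicity conditions $U^r=I$, with eigenspaces of equal dimension. We evaluate the max-relative entropy bound of Ref. [2] whenever $r$ divides the number of queries, and show that it cannot be improved. We then show that the equivalence of strategies in Refs. [2,3] does not extend to this family. For fixed $r$, removing one of the $r$ rounds raises the query cost from a constant to a power of the dimension.

Sequential advantages are known for particular finite sets of channels [7] and unitaries [8]. Round hierarchies are known in classical property testing [9] and for quantum queries to Boolean inputs [10]. Our case $r=2$ is a unitary analogue of the folklore fact that a random involution looks like a random permutation to non-adaptive queries. It is also related to the result of Ananth, Gulati and Lin [11] that polynomially many non-adaptive queries cannot distinguish $(U,U^\dagger)$ from two independent Haar unitaries.

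**Hypothesis testing of periodic dynamics.—** Throughout, $r\ge2$, $d=rn$, $\omega=e^{2\pi i/r}$, and
$$\Gamma=\operatorname{diag}(1,\omega,\dots,\omega^{r-1})\otimes I_n .$$
The null distribution $\mu_0$ is the law of $V\Gamma V^\dagger$ for Haar-random $V$. The alternative $\mu_1$ is the Haar measure on $\mathrm U(d)$.

To see the connection with chiral symmetry, let $\Sigma$ be a known traceless unitary with $\Sigma^2=I$. If $\Sigma H\Sigma=-H$, then $U=e^{-iHt}$ satisfies $\Sigma U=e^{iHt/2}\Sigma e^{-iHt/2}$. In the circular ensemble of this symmetry class (AIII), $\Sigma U$ has law $\mu_0$ with $r=2$. Applying $\Sigma$ after each query preserves $\mu_1$, so the two testing problems are equivalent.

As in Ref. [2], a strategy makes $m$ forward queries to one sampled unitary. If it accepts the null with probability $f(U)$, its errors are
$$\alpha=1-\mathbb E_{\mu_0}f,\qquad \beta=\mathbb E_{\mu_1}f .$$
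Let $\beta^{(m)}_\epsilon$ be the least $\beta$ subject to $\alpha\le\epsilon$, over all strategies including those of indefinite causal order. The performance operators are $\Omega^{(m)}_\mu=\mathbb E_\mu|U^{\otimes m}\rangle\!\rangle\langle\!\langle U^{\otimes m}|$.

A protocol has *$L$ rounds* if it applies $U^{\otimes w_1},\dots,U^{\otimes w_L}$ in this order, with fixed widths that sum to $m$. Arbitrary channels and unlimited quantum memory are allowed between rounds. Parallel protocols are those with $L=1$.

**Main Results.—** Define
$$N_k=\binom{k+d^2/r-1}{k}.$$
We begin with the upper bound.

**Theorem 1.** *For every $k\ge1$, there is an $r$-round protocol with $k$ queries per round that accepts every $U$ with $U^r\propto I$ with certainty and has $\beta=1/N_k$.*

No causal structure does better with the same number of queries.

**Theorem 2.** *Let $m=rk+j$ with $k\ge0$ and $0\le j<r$. Then*
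$$\Omega^{(m)}_{\mu_1}\succeq\theta_m\,\Omega^{(m)}_{\mu_0},\qquad \theta_m=\frac{1-j/r}{N_k}+\frac{j/r}{N_{k+1}}.\tag{1}$$
*Consequently $(1-\epsilon)\theta_m\le\beta^{(m)}_\epsilon\le(1-\epsilon)/N_k$. For $m=rk$,*
$$\beta^{(m)}_\epsilon=(1-\epsilon)\,2^{-D_{\max}(\Omega^{(m)}_{\mu_0}\|\Omega^{(m)}_{\mu_1})}=\frac{1-\epsilon}{N_k}.\tag{2}$$

The branching formula of Ref. [3] is unavailable here, since $\mu_0$ is supported on a conjugacy class. We instead reduce Eq. (1) to an inequality for polynomials in the eigenvalues and split their exponents modulo $r$. Such a splitting also underlies Rains's description of powers of Haar unitaries [12].

**Fewer rounds require many more queries.—** The number of rounds in Theorem 1 cannot be reduced in large dimension.

**Theorem 3.** *Let $L<r$ and $s=\lceil r/L\rceil$. Every $L$-round protocol with $m$ queries satisfies*
$$\alpha+\beta\ge1-6\sqrt{\frac{L\,m^s}{n^{s-1}}}-\frac md .\tag{3}$$
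*In particular, $\alpha+\beta\le2/3$ requires*
$$m\ge\frac{n^{1-1/s}}{36\sqrt L}\ge\frac{\sqrt d}{36r}.$$

The proof divides the space into $n$ blocks, each containing one eigenvector for every eigenvalue. A protocol must query a block at least $r$ times to notice a change of its overall phase. With $L$ rounds, this forces $s$ simultaneous queries to one block. Such collisions are rare, because the degenerate spectrum lets us choose the blocks at random after $U$ is fixed. Projecting out collisions is a familiar step in the analysis of pseudorandom unitaries [13].

For one round, a different argument gives a bound linear in $d$, which is tight for chiral symmetry.

**Theorem 4.** *For every $r\ge2$, a parallel protocol with $m\le d/2$ queries satisfies*
$$\alpha+\beta\ge1-\frac{m^2}{d(d-2m+2)}.\tag{4}$$
*For $r=2$, there is a parallel protocol with $d/2$ queries, $\alpha=0$ and $\beta=\frac12+\frac12\binom d{d/2}^{-1}$.*

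All proofs are in the appendix.

**Explicit Protocols.—** We describe three protocols with zero type-I error. Table I compares them with the lower bounds.

*The optimal protocol.* Prepare a maximally entangled state between $\operatorname{Sym}^k(\mathbb C^d\otimes\mathbb C^n)$ and a reference. Apply $U$ successively $r$ times to each of the $k$ factors $\mathbb C^d$, and accept if the initial state is recovered. With $\mathbb C^d$ in place of $\mathbb C^n$, this would be the identity test of Ref. [3] applied to $U^r$. The smaller auxiliary space accounts for $U^r$ not being Haar distributed.

*One round for chiral symmetry.* Use $d/2$ queries to apply $U$ on the antisymmetric subspace of $d/2$ systems. After a fixed unitary correction, this operator is a symmetric matrix under the null. The exchange measurement of Ref. [5] on its Choi state checks this.

*Half as many rounds.* Prepare the Choi states of $U^{\lceil r/2\rceil}$ and $U^{-\lfloor r/2\rfloor}$ and compare them by a swap test. The second state uses the conjugate $\bar U$, which costs $d-1$ parallel queries per use [14].

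| Strategy | Necessary | Sufficient |
|---|---|---|
| $L=1$, $r=2$ | $m>d/3$ | $d/2$ |
| $r/2\le L<r$ | $m\ge\sqrt d/(36r)$ | $rd/2$ |
| $L\ge r$, or indefinite order | $m\ge r/3$ | $r$ |

*Table I. Queries for $\alpha+\beta\le2/3$ when $d\ge4$. The last lower bound follows from Eq. (1) with $k=0$.*

*Qubits.* For $d=r=2$, the problem is equivalent to testing dynamical time reversal, $U=U^T$. Indeed, the circular orthogonal ensemble consists of $U=W^TW$ with $W$ Haar random, and $YU=\det(W)\,W^\dagger YW$ for the Pauli matrix $Y$. Eq. (2) gives $\beta_0^{(m)}=2/(m+2)$ for even $m$. The $m^{-2}$ decay found for real unitaries [2,3] is therefore impossible for this notion of time reversal. A sequential advantage appears already at $m=2$, where two rounds achieve $1/2$ and the parallel optimum is $(5+\sqrt{21})/16\approx0.599$.

**Error tolerance.—** To use a tolerance $\epsilon$, reject outright with probability $\epsilon$ and otherwise run the optimal protocol. By Eq. (2), this is optimal whenever $r$ divides $m$. The linear dependence on $\epsilon$ found in Refs. [2,3] thus persists. This protocol has the same type-I error on every null unitary, so Eq. (2) also holds for worst-case type-I error.

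**Concluding remarks.—** For periodic dynamics with equal eigenspace dimensions, the max-relative entropy gives the exact error at every multiple of $r$ queries, and indefinite causal order brings no advantage there. Yet no fixed number of rounds suffices for the whole family. Tightness of the entropy bound and optimality of parallel queries, which hold together for subgroups, are thus separate phenomena.

Two gaps remain. For fixed $r\ge3$ and $r/2\le L<r$, we locate the query cost only between orders $\sqrt d$ and $d$. When $r$ does not divide $m$, Theorem 2 determines the optimal error only up to a factor $1-j/r$.

---

# Appendix

## I. Preliminaries

For a partition $\lambda$, let $V_\lambda$ be the corresponding irreducible representation of $\mathrm U(d)$, with dimension $d_\lambda$, matrices $U_\lambda$ and character $s_\lambda(U)$. We write $[t^k]$ for a coefficient of a power series and $\Delta(x)=\prod_{i<l}(x_i-x_l)$. Polynomials carry the inner product in which monomials are orthonormal. This is the $L^2$ inner product on the torus.

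Call a vector $\zeta$ of $d$ $r$-th roots of unity *balanced* if each root occurs $n$ times. The set $\mathcal B$ of balanced vectors has $d!/(n!)^r$ elements. For $\zeta\in\mathcal B$, put
$$\Delta_\zeta(u)=\prod_{i<l:\ \zeta_i=\zeta_l}(u_i-u_l).$$
This polynomial has degree $b=r\binom n2$ and squared norm $(n!)^r$.

We use the following standard facts.

**(F1)** The characters $s_\lambda$ are orthonormal under $\mu_1$, and they satisfy the Cauchy identity [15]
$$\sum_\lambda t^{|\lambda|}s_\lambda(A)s_\lambda(B)=\det(1-tA\otimes B)^{-1}.$$

**(F2)** Weyl's integration formula [15] reads
$$\mathbb E_{\mu_1}f=\frac1{d!}\,\mathbb E_V\int_{\mathbb T^d}f(V\operatorname{diag}(x)V^\dagger)\,|\Delta(x)|^2\,dx .$$
The representation $\lambda$ of $\mathrm U(n)$ has dimension $|\Delta(\gamma)|/\prod_{l<n}l!$, where $\gamma_i=\lambda_i+n-i$.

**(F3)** The space $\mathcal S=\operatorname{span}\{\Delta_\zeta:\zeta\in\mathcal B\}$ is irreducible under permutations of the variables. It is the Specht module with $r$ columns of height $n$ [16].

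**(F4)** Let $[\sigma,\tau]$ denote the highest weight $(\sigma_1,\sigma_2,\dots,0,\dots,-\tau_2,-\tau_1)$. If $2|\lambda|\le d$, every constituent of $\operatorname{End}(V_\lambda)$ has the form $[\sigma,\tau]$ with $\sigma,\tau\subseteq\lambda$ and $|\sigma|=|\tau|$, and $[\lambda,\lambda]$ occurs once [17]. The Casimir element $\sum_{a,a'}E_{aa'}E_{a'a}$ acts on $V_\lambda$ as
$$c(\lambda)=\sum_{(i,l)\in\lambda}(d+2l-2i),$$
and on $[\sigma,\tau]$ as $c(\sigma)+c(\tau)$.

## II. Upper bounds and their protocols

### A. The optimal protocol

**Proof of Theorem 1.** Since $dn=d^2/r$, the space $\operatorname{Sym}^k(\mathbb C^d\otimes\mathbb C^n)$ has dimension $N_k$. The acceptance amplitude is $\chi(U)/N_k$, where $\chi(U)$ is the trace of $(U^r\otimes I_n)^{\otimes k}$ on this space. It has modulus one when $U^r\propto I$.

We have $\det(1-tU\otimes\Gamma)=\det(1-t^rU^r)^n$. By (F1),
$$\chi(U)=[t^{rk}]\det(1-t^rU^r)^{-n}=\sum_{|\lambda|=rk}s_\lambda(\Gamma)s_\lambda(U).$$
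Each $r$-th root of unity is an eigenvalue of $\Gamma\otimes\bar\Gamma$ with multiplicity $rn^2=d^2/r$. Using (F1) again,
$$\mathbb E_{\mu_1}|\chi|^2=\sum_{|\lambda|=rk}|s_\lambda(\Gamma)|^2=[t^{rk}](1-t^r)^{-d^2/r}=N_k .$$
Hence $\beta=N_k/N_k^2=1/N_k$. ∎

### B. Protocols with fewer rounds

**Proposition S1.** *For $r=2$, a parallel protocol with $n=d/2$ queries achieves $\alpha=0$ and $\beta=\frac12+\frac12\binom dn^{-1}$.*

**Proof.** Let $W=\Lambda^nU$, and let $J$ be the matrix of the wedge pairing on $\Lambda^n\mathbb C^{2n}$. It is a signed permutation matrix with
$$J^T=(-1)^nJ,\qquad W^TJW=\det(U)\,J .$$
Under the null, $W^2=I$ and $\det U=(-1)^n$, so $(JW)^T=(-1)^nW^TJ=JW$.

Prepare the Choi state of $JW$ and accept if it lies in the symmetric subspace of its two halves. Then $\alpha=0$. Under $\mu_1$ the averaged Choi state is maximally mixed, because $\Lambda^n\mathbb C^d$ is irreducible. This gives the stated $\beta$. ∎

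**Proposition S2.** *A protocol with $\lceil r/2\rceil$ rounds and at most $rd/2$ queries achieves $\alpha=0$ and $\beta=\frac12+\frac r{2d^2}$.*

**Proof.** On $\Lambda^{d-1}\mathbb C^d$, the operator $U^{\otimes(d-1)}$ acts as $\det(U)\bar U$ in a suitable basis. Put $a=\lceil r/2\rceil$ and $a'=\lfloor r/2\rfloor$, and let $|\Phi\rangle$ be the standard maximally entangled state. In $a$ rounds, with $a+a'(d-1)\le rd/2$ queries, we can prepare $(U^a\otimes I)|\Phi\rangle$ and, up to a phase,
$$(I\otimes\bar U^{a'})|\Phi\rangle=(U^{-a'}\otimes I)|\Phi\rangle .$$
The swap test accepts with probability $\frac12(1+|\operatorname{Tr}U^r|^2/d^2)$. The case $k=1$ of the preceding calculation of $\mathbb E_{\mu_1}|\chi|^2$ gives $\mathbb E_{\mu_1}|\operatorname{Tr}U^r|^2=r$. ∎

## III. Lower bound for arbitrary strategies

We first bound a leading Taylor term by the norm of the whole polynomial. Write $\mathbf 1=(1,\dots,1)$.

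**Lemma S3.** *Let $H$ be a homogeneous polynomial in $d$ variables of degree $b+\kappa$, where $\kappa\ge0$. If $H(\mathbf 1+u)=h(u)+O(|u|^{b+1})$ with $h\in\mathcal S$, then $\|h\|^2\le N_\kappa\|H\|^2$.*

**Proof.** On homogeneous polynomials of degree $b+\kappa$, let $T$ take the degree-$b$ Taylor term at $\mathbf 1$ and project it orthogonally onto $\mathcal S$. Thus $TH=h$. The map $T$ commutes with permutations of the variables, so $TT^\dagger$ is a scalar by (F3). For any $\zeta\in\mathcal B$, it follows that
$$\|T\|^2=\frac{\|T^\dagger\Delta_\zeta\|^2}{\|\Delta_\zeta\|^2}=\frac1{(n!)^r}\sum_{|\gamma|=b+\kappa}|\langle\Delta_\zeta,Ty^\gamma\rangle|^2,$$
where $y^\gamma$ runs over monomials.

The vector $\zeta$ splits the indices into $r$ groups $G$ of size $n$. Expanding the Vandermonde determinants gives
$$|\langle\Delta_\zeta,Ty^\gamma\rangle|=\prod_G\left|\det\left[\binom{\gamma_i}{l}\right]_{i\in G,\ 0\le l<n}\right|=\prod_G\frac{|\Delta(\gamma_G)|}{\prod_{l<n}l!}.$$
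A factor vanishes unless the entries of $\gamma_G$ are distinct. Otherwise, by (F2), it is the dimension of a representation $\lambda_G$ of $\mathrm U(n)$ with $|\lambda_G|=|\gamma_G|-\binom n2$. Each $\lambda_G$ arises from $n!$ orderings, and $\sum_G|\lambda_G|=\kappa$. Applying (F1) with $A=B=I_n$ to each group yields
$$\|T\|^2=[t^\kappa](1-t)^{-rn^2}=N_\kappa .\qquad∎$$

**Lemma S4.** *Every homogeneous polynomial $q(x_1,\dots,x_d)$ of degree $m$ satisfies*
$$\frac1{d!}\|\Delta q\|^2\ge\theta_m\,Q,\qquad Q=\frac1{|\mathcal B|}\sum_{\zeta\in\mathcal B}|q(\zeta)|^2 .$$

**Proof.** We may assume $Q>0$.

*Step 1: split the exponents.* Write
$$F(x):=\Delta(x)q(x)=\sum_{e\in\{0,\dots,r-1\}^d}x^eF_e(x_1^r,\dots,x_d^r).$$
Then $\|F\|^2=\sum_e\|F_e\|^2$. Since $\binom d2-rb=d(r-1)/2$, each nonzero $F_e$ is homogeneous of degree $b+\kappa_e$, where
$$\kappa_e=\frac1r\Big(m+\frac{d(r-1)}2-\sum_ie_i\Big).\tag{S1}$$

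*Step 2: expand near roots of unity.* For any vector $\zeta$ of $r$-th roots of unity, substitute $x_i=\zeta_i(1+u_i)^{1/r}$. A pair with $\zeta_i=\zeta_l$ contributes the factor $\zeta_i(u_i-u_l)/r+O(|u|^2)$ to $\Delta(x)$. There are at least $b$ such pairs, with equality exactly when $\zeta$ is balanced.

For balanced $\zeta$, the remaining factors at $u=0$ have product of modulus $r^{rn^2/2}$, because $\prod_{c<c'}|\omega^c-\omega^{c'}|=r^{r/2}$. As $rn^2/2-b=d/2$, we obtain $F(x)=g_\zeta(u)+O(|u|^{b+1})$, where
$$g_\zeta=\begin{cases}\phi_\zeta\,r^{d/2}q(\zeta)\,\Delta_\zeta,&\zeta\in\mathcal B,\\0,&\zeta\notin\mathcal B,\end{cases}\qquad|\phi_\zeta|=1 .$$

Under the same substitution,
$$F(x)=\sum_e\zeta^e\prod_i(1+u_i)^{e_i/r}\,F_e(\mathbf 1+u).$$
Fourier inversion in $\zeta$ therefore gives
$$F_e(\mathbf 1+u)=h_e(u)+O(|u|^{b+1}),\qquad h_e=r^{-d}\sum_{\zeta\in\mathcal B}\zeta^{-e}g_\zeta\in\mathcal S .$$
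If $h_e\neq0$, then $F_e$ has degree at least $b$, so $\kappa_e$ is a nonnegative integer. By Lemma S3,
$$\|F\|^2\ge\sum_{e:\,h_e\ne0}\frac{\|h_e\|^2}{N_{\kappa_e}}.\tag{S2}$$

*Step 3: compute the mean of $\kappa_e$.* Fix an index $i$ and a value $v$, and sum $\|h_e\|^2$ over all $e$ with $e_i=v$. Only pairs $\zeta,\zeta'$ that agree outside position $i$ survive. Two such balanced vectors are equal. Hence
$$\sum_{e:\,e_i=v}\|h_e\|^2=r^{-d-1}\sum_{\zeta\in\mathcal B}\|g_\zeta\|^2=\frac{d!\,Q}r .$$
Thus $\pi(e)=\|h_e\|^2/(d!\,Q)$ is a probability distribution under which every $e_i$ is uniform. By Eq. (S1), $\mathbb E_\pi\kappa_e=m/r$.

*Step 4: apply convexity.* With $a=d^2/r\ge2$,
$$\frac1{N_\kappa}=(a-1)\int_0^1t^\kappa(1-t)^{a-2}\,dt,$$
so this sequence is convex in $\kappa$. Its piecewise linear interpolation is convex and equals $\theta_m$ at $m/r$. Jensen's inequality in Eq. (S2) gives $\|F\|^2\ge d!\,Q\,\theta_m$. ∎

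**Proof of Theorem 2.** For any vector $|\xi\rangle$, the function $p(U)=\langle\xi|U^{\otimes m}\rangle\!\rangle$ is a homogeneous polynomial of degree $m$. Apply Lemma S4 to $q(x)=p(V\operatorname{diag}(x)V^\dagger)$ and average over $V$. For each balanced $\zeta$, the matrix $V\operatorname{diag}(\zeta)V^\dagger$ has law $\mu_0$. By (F2),
$$\mathbb E_{\mu_1}|p|^2\ge\theta_m\,\mathbb E_{\mu_0}|p|^2,$$
which is Eq. (1).

We now use the relaxation of Ref. [2]. Every strategy, of definite or indefinite order, has $f(U)=\langle\!\langle U^{\otimes m}|C|U^{\otimes m}\rangle\!\rangle$ for some $C\succeq0$. Therefore $\beta\ge\theta_m(1-\alpha)$.

For the upper bound, leave $j$ queries unused and run the protocol of Theorem 1, or always accept if $k=0$. Then add an outright rejection with probability $\epsilon$. When $j=0$, the protocol of Theorem 1 also shows that the constant $1/N_k$ in Eq. (1) cannot be increased. Hence $2^{D_{\max}}=N_k$. ∎

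## IV. Lower bound for fewer than $r$ rounds

Label the basis by $|c,g\rangle$, with $0\le c<r$ and $0\le g<n$. For $V\in\mathrm U(d)$ and $z\in\mathbb T^n$, define
$$U_{V,z}=\sum_{c,g}\omega^cz_g\,V|c,g\rangle\langle c,g|V^\dagger,\qquad P_g=\sum_cV|c,g\rangle\langle c,g|V^\dagger .$$
We call the range of $P_g$ a *block*. For Haar-random $V$, the unitary $U_{V,\mathbf 1}$ has law $\mu_0$.

Purify the protocol. Its states on the oracle $U=U_{V,z}$ obey $\psi_{t+1}=A_tU^{\otimes w_t}\psi_t$, where $\psi_1$ is fixed and the $A_t$ are fixed isometries. It accepts with probability $\|M\psi_{L+1}\|^2$ for a fixed projector $M$.

Let $\Pi_t$ project onto the subspace in which no block contains $s$ or more of the query registers of round $t$. Define the truncated run by
$$\tilde\psi_1=\psi_1,\qquad\tilde\psi_{t+1}=A_tU^{\otimes w_t}\Pi_t\tilde\psi_t .$$
Write $\psi,\tilde\psi$ for the two final vectors and $\Pi_t^\perp=I-\Pi_t$. In the rest of this section, inner products and squared norms of these vectors include the average over $V$.

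**Lemma S5.** *The quantities $\|M\tilde\psi\|$ and $\|\tilde\psi\|$ do not depend on $z$.*

**Proof.** The vector $\tilde\psi$ has degree at most $(s-1)L<r$ in each $z_g$. So $\|M\tilde\psi\|^2$ is a trigonometric polynomial whose frequencies in $z_g$ lie strictly between $-r$ and $r$.

Replacing $z_g$ by $\omega z_g$ has the same effect as cyclically permuting the $r$ columns of $V$ in block $g$. This preserves the Haar measure and all the block projectors. Hence only frequencies divisible by $r$ occur, which leaves the constant term. The same argument applies with $M=I$. ∎

**Lemma S6.** *At $z=\mathbf 1$, we have $\sum_t\|\Pi_t^\perp\psi_t\|^2\le\eta$, where $\eta=m^s/n^{s-1}$.*

**Proof.** Replace $V$ by $V\bigoplus_cV_c$, with independent Haar-random $V_c\in\mathrm U(n)$. This preserves the law of $V$ and changes neither $U_{V,\mathbf 1}$ nor $\psi_t$. For fixed $V$, it turns $P_g$ into $\sum_c|v_c\rangle\langle v_c|$, where the $v_c$ are independent uniform unit vectors in the $r$ eigenspaces.

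Expand the mean of $P_g^{\otimes s}$ over strings $(c_1,\dots,c_s)$. Different strings give terms with orthogonal supports. If each $c$ occurs $s_c$ times, the term has operator norm
$$\prod_c\binom{n+s_c-1}{s_c}^{-1}\le\frac{s!}{n^s}.$$
The projector $\Pi_t^\perp$ is at most the sum of $P_g^{\otimes s}$ over all $g$ and all $s$-element sets of query registers. Therefore
$$\|\Pi_t^\perp\psi_t\|^2\le n\binom{w_t}s\frac{s!}{n^s}\le\frac{w_t^s}{n^{s-1}} .$$
Finally, $\sum_tw_t^s\le m^s$. ∎

**Proof of Theorem 3.** The weight removed by truncation is
$$\ell=1-\|\tilde\psi\|^2=\sum_t\|\Pi_t^\perp\tilde\psi_t\|^2 .$$
It is independent of $z$ by Lemma S5. We bound it at $z=\mathbf 1$ by the argument for the quantum union bound [18]. Telescoping gives
$$1-\langle\psi,\tilde\psi\rangle=\sum_t\langle\Pi_t^\perp\psi_t,\Pi_t^\perp\tilde\psi_t\rangle .$$
By Lemma S6 and the Cauchy–Schwarz inequality,
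$$0\le\|\psi-\tilde\psi\|^2=2\operatorname{Re}\big(1-\langle\psi,\tilde\psi\rangle\big)-\ell\le2\sqrt{\eta\ell}-\ell\le\eta .$$
Hence $\ell\le4\eta$, and $\|\psi-\tilde\psi\|\le\sqrt\eta$ at $z=\mathbf 1$.

For arbitrary $z$, removing the projectors one at a time, starting with the last, gives
$$\|\psi-\tilde\psi\|\le\sum_t\|\Pi_t^\perp\tilde\psi_t\|\le\sqrt{L\ell}\le2\sqrt{L\eta}.$$
By Lemma S5, the values of $\|M\psi\|$ at $\mathbf 1$ and at $z$ differ by at most $3\sqrt{L\eta}$. The mean acceptance probability $f_z=\|M\psi\|^2$ therefore satisfies
$$f_z\ge1-\alpha-6\sqrt{L\eta}.$$

Choose $z_g=e^{2\pi ig/d}$. The spectrum of $U_{V,z}$ then consists of all $d$-th roots of unity, each occurring once. This is the null ensemble with parameters $(d,1)$ in place of $(r,n)$. For $m<d$, Theorem 2 with those parameters gives
$$\beta\ge(1-m/d)f_z\ge f_z-m/d .$$
This proves Eq. (3), which is trivial for $m\ge d$.

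If $\alpha+\beta\le2/3$, then $m\ge d/6$ or $L\eta\ge36^{-2}$. Since $s\ge2$, either case implies $m\ge n^{1-1/s}/(36\sqrt L)$. ∎

## V. Lower bound for parallel protocols

We first make the usual covariant reduction [19]. Both hypotheses are invariant under conjugation, so conjugating the oracle by an additional Haar-random unitary changes neither error. After this change, the input marginal on the query registers commutes with every $W^{\otimes m}$. By Schur–Weyl duality and the uniqueness of purifications, a channel independent of $U$ then produces the output from
$$|\Psi_U\rangle=\bigoplus_{|\lambda|=m}\sqrt{q_\lambda/d_\lambda}\;|U_\lambda\rangle\!\rangle\ \in\ \bigoplus_{|\lambda|=m}\operatorname{End}(V_\lambda),\tag{S3}$$
for some probability distribution $q$. Every such state can also be prepared by a parallel protocol. It therefore suffices to discriminate $\rho_i=\mathbb E_{\mu_i}|\Psi_U\rangle\langle\Psi_U|$ for $i=0,1$.

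**Proof of Theorem 4.** The upper bound is Proposition S1. For the lower bound, we show that $\rho_0$ and $\rho_1$ have a large common part.

Fix $\lambda$ with $|\lambda|=m\le d/2$. Let $\pi_\lambda$ be its Lie algebra representation, and let $R_\lambda$ project $\operatorname{End}(V_\lambda)$ onto $[\lambda,\lambda]$. Consider
$$\mathcal Z(X)=\sum_{a,a'}\pi_\lambda(E_{aa'})\,X\,\pi_\lambda(E_{a'a}).$$
The Casimir operator of the conjugation action is $2c(\lambda)-2\mathcal Z$. By (F4), $\mathcal Z$ acts on $[\sigma,\tau]$ as $c(\lambda)-\frac12c(\sigma)-\frac12c(\tau)$. Every box of $\lambda$ contributes at least $d-2m+2>0$ to $c(\lambda)$. Outside $[\lambda,\lambda]$, both $\sigma$ and $\tau$ lack at least one box. Hence
$$\mathcal Z\succeq(d-2m+2)(I-R_\lambda).\tag{S4}$$

By unitary invariance, there are constants $A,B$ such that
$$d_\lambda^{-1}\operatorname{Tr}[\pi_\lambda(X)\pi_\lambda(X')]=A\operatorname{Tr}(XX')+B\operatorname{Tr}X\operatorname{Tr}X' .$$
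Taking $X=X'$ traceless and Hermitian gives $A\ge0$. Taking $X=X'=I$ gives $m^2=Ad+Bd^2$. Now set $X=U^\dagger E_{aa'}U$ and $X'=E_{a'a}$, and sum over $a,a'$:
$$d_\lambda^{-1}\langle\!\langle U_\lambda|\mathcal Z|U_\lambda\rangle\!\rangle=A|\operatorname{Tr}U|^2+Bd=\frac{m^2}d+A\big(|\operatorname{Tr}U|^2-1\big).$$
The mean of $|\operatorname{Tr}U|^2$ is $0$ under $\mu_0$ and $1$ under $\mu_1$. For both hypotheses, Eq. (S4) thus gives
$$\operatorname{Tr}(\rho_iR_\lambda)\ge(1-\delta)q_\lambda,\qquad\delta=\frac{m^2}{d(d-2m+2)} .$$

Both $\rho_i$ commute with the conjugation action. By (F4), $[\lambda,\lambda]$ occurs only once in the whole space (S3). Schur's lemma now implies
$$\rho_i\succeq(1-\delta)\rho_*,\qquad\rho_*=\sum_\lambda q_\lambda\frac{R_\lambda}{\operatorname{Tr}R_\lambda}.$$
For any measurement $\{M_0,M_1\}$, we conclude that
$$\alpha+\beta=\operatorname{Tr}(\rho_0M_1)+\operatorname{Tr}(\rho_1M_0)\ge1-\delta .\qquad∎$$

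**Example (two parallel qubit queries).** Let $d=r=m=2$. Up to a phase, the state (S3) is $\sqrt{1-q}\oplus\sqrt{q/3}\,|O\rangle\!\rangle$, where $O$ is the Bloch rotation of $U$. The alternative gives $\rho_1=(1-q)\oplus qI_9/9$.

Under the null, $O=2vv^T-I$ for a uniform real unit vector $v$. For $q>0$, the support of $\rho_0$ is spanned by the five-dimensional space of traceless symmetric matrices and the vector $\sqrt{1-q}\oplus(-\sqrt{q/27})|I\rangle\!\rangle$. The best test with $\alpha=0$ projects onto this support. With $t=1-8q/9\in[1/9,1]$, its error is
$$\beta=\frac{5q}9+\frac{(1-q)^2+q^2/81}{t}=\frac5{16}+\frac{21t+t^{-1}}{32}.$$
The minimum is $(5+\sqrt{21})/16$, attained at $t=1/\sqrt{21}$.
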